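# THE COST OF TUNING ENERGY TRANSFORMATIONS AND COOLING SCHEDULES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Consider a finite state space, an energy with values in $\{0,\dots,W\}$, and a reversible proposal matrix whose invariant law has smallest mass $\mu_*$. Suppose that, after some unknown concave non-decreasing transformation of the energy, the Metropolis algorithm reaches a given level in mean time at most $T$ from every initial state. We describe an iterated energy transformation algorithm which, given only $T$ and the order of magnitude of $\Lambda=\log(2TW/\mu_*)$, reaches this level with high probability in time $O(T^{3/2}\Lambda^8)$. The exponent $3/2$ is optimal among all algorithms that explore the state space through the proposal matrix, even if only a temperature is unknown. For non-decreasing transformations of range at most $R$, concave or not, $T\,\mathrm{poly}(R,\Lambda)$ energy evaluations suffice, although our side computations are then not polynomial. Exponentially many evaluations may be needed to match a non-decreasing transformation of unrestricted range, or simulated annealing with its best monotone schedule.

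INTRODUCTION

The Metropolis algorithm can be accelerated by letting the temperature depend on time, which gives simulated annealing, or on the energy, which amounts to replacing $U$ by $F\circ U$. Catoni studies both methods in [6]. He points out that the critical depth, on which a good temperature depends, can seldom be computed. He learns one parameter of the transformation $\log(u+\eta)$ during the run, suggests $\alpha u+\beta\log(u+\eta)$ for large state spaces, and recalls from [1] that concave transformations lower the difficulty of a landscape. We ask how much is lost, on a given landscape, by not knowing the best transformation or the best schedule.

The results of [4, 5, 6, 9, 18] concern convergence exponents on a fixed landscape as the number of iterations grows. Choi [8] analyses given transformations on given spin systems. Hesselbo and Stinchcombe [13] propose an ensemble whose equilibrium probabilities dominate, up to a logarithm, those of every monotone ensemble. The Wang–Landau algorithm [19] learns one weight for each set of a fixed partition; see [10, 11] for its convergence and for exit times in test cases. Blum, Dan and Seddighin [2] learn a schedule from a sample of instances. We know of no earlier theorem that compares one algorithm, on every landscape, with the best concave or the best monotone transformation. Both the number of candidates and the number of energy levels may be exponential, so one can neither try the candidates in turn nor keep one weight per level.

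Throughout, the proposal matrix is reversible, the energy is integer valued, and the competitor is judged from its worst initial state. Section 3 treats concave transformations and section 4 monotone ones of bounded range. Section 5 shows that the exponent $3/2$ of section 3 and a polynomial dependence on the range in section 4 cannot be avoided. Section 6 shows that nothing similar holds for cooling schedules.

Several tools are borrowed. Lemma 2.3 uses the standard spectral method for exponential moments, as in [14]. The search of section 3 is of Wang–Landau type, and the invariant in its analysis is that of value iteration for energy games [3]. Section 4 uses exponential weights [15] and non-linear Perron–Frobenius theory [12]. It is close in spirit to the query-efficient computation of fixed points in [7].

## 1. Metropolis algorithms with a transformed energy

### 1.1. Construction.

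A *landscape* consists of

- a finite set $E$,
- an irreducible Markov matrix $q$ on $E$, reversible with respect to a probability $\mu$, for which we put $\mu_*=\min_x\mu(x)$,
- an energy $U:E\to\{0,\dots,W\}$, where $W\ge1$.

A *weight* is a positive function $w$ on $\{0,\dots,W\}$. We also write $w(x)$ for $w(U(x))$. The Metropolis matrix
$$p_w(x,y)=q(x,y)\min\{1,w(y)/w(x)\},\qquad x\ne y,$$
is reversible with respect to the measure $\nu_w(x)=\mu(x)w(x)$. Its Dirichlet form is
$$\mathcal E_w(h)=\frac12\sum_{x,y}\mu(x)q(x,y)\min\{w(x),w(y)\}\,(h(x)-h(y))^2 ,$$
which is a non-decreasing function of $w$. We write $P^w_x$ and $E^w_x$ for the chain started at $x$.

The weight $w=e^{-F}$ corresponds to the transformed energy $F\circ U$. The inverse temperature is absorbed in $F$, so that $F(u)=\beta u$ gives the classical algorithm. The *range* of a non-decreasing $F$ is $F(W)-F(0)$.

**Definition 1.1.** For $\emptyset\ne A\subsetneq E$, let $\tau(A)=\inf\{t\ge0:X_t\in A\}$ and
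$$T(w,A)=\max_{x\in E}E^w_x\,\tau(A),\qquad \lambda(w,A)=\inf\Big\{\frac{\mathcal E_w(h)}{\sum_x\nu_w(x)h(x)^2}:\ h\neq0,\ h_{|A}=0\Big\}.$$
We put $T_F(A)=T(e^{-F},A)$.

Neither quantity changes when $w$ is multiplied by a constant. The time $T_F(\arg\min U)$ is the non-asymptotic counterpart of $e^{\beta H_1}$, where $H_1$ is the first critical depth of [6].

### 1.2. Local algorithms.

**Definition 1.2.** A *local algorithm* starts with one known state. At each step it selects a state $x$ that it has already found, draws $y$ according to $q(x,\cdot)$, and reads $U(y)$. It may be randomised, use unlimited memory and computation, and know $E$ and $q$.

Annealing, tempering, restarts and population methods built on $q$ are all of this kind. The *record* of an algorithm is a state of least energy among those it has visited.

## 2. Lemmas on hitting times

**Lemma 2.1.** *For any weight $w$, we have $\lambda(w,A)\ge1/T(w,A)$. Moreover, for any $S\subset E$, $x\in E$ and $t\ge0$,*
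$$P^w_x(X_t\in S)\le\nu_w(S)/\nu_w(x).$$

**Lemma 2.2.** *Suppose that a Markov matrix $p$ hits $A$ in mean time at most $T$ from every state. If each row of $p'$ is within $1/(2T)$ of that of $p$ in total variation, then $p'$ hits $A$ in mean time at most $2T$ from every state.*

The next lemma shows that a run which fails carries information about every weight that would have succeeded. Such a run spends little time where its own weight is close to the good one.

**Lemma 2.3.** *Let $v\le w$ be two weights, let $\rho=v/w$ and $0\le\lambda\le\lambda(v,A)$. For any $x\in E$ and $n\ge1$,*
$$E^w_x\Big[\exp\Big(\lambda\sum_{t=1}^n\rho(X_t)\Big);\ \tau(A)>n+1\Big]\le\Big(\frac{\nu_w(E)}{\nu_w(x)}\Big)^{1/2}.$$

*Proof of lemma 2.1:* Let $p$ be the restriction of $p_w$ to $E\setminus A$. Then $1/\lambda(w,A)$ is an eigenvalue of $\sum_{t\ge 0}p^t$. This matrix is non-negative, and its row sums are the mean hitting times. The second claim follows from $\nu_w(x)p_w^t(x,y)\le\nu_w(y)$. $\square$

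*Proof of lemma 2.2:* Let $h(x)\in[0,T]$ be the mean hitting time under $p$. Outside $A$ we have $p'h\le ph+1/2=h-1/2$. By optional stopping, the mean hitting time under $p'$ is at most $2h$. $\square$

*Proof of lemma 2.3:* We may assume $x\notin A$. Put $V=\lambda\rho$ and
$$M(y,z)=e^{V(y)/2}p_w(y,z)e^{V(z)/2},\qquad y,z\notin A .$$
This matrix is self-adjoint in $L^2(\nu_w)$. Let $g$ vanish on $A$ and let $h=e^{V/2}g$. Since $\mathcal E_w(h)\ge\mathcal E_v(h)\ge\lambda\sum\nu_vh^2$, we have
$$\langle g,Mg\rangle=\|h\|^2-\mathcal E_w(h)\le\sum_y\nu_w(y)(1-V(y))e^{V(y)}g(y)^2\le\|g\|^2 .$$
The entries of $M$ are non-negative, so $|\langle g,Mg\rangle|\le\langle|g|,M|g|\rangle$, and therefore $\|M\|\le1$. As $V\ge0$, the expectation in the lemma is at most
$$(M^{n+1}\mathbf 1)(x)\le\nu_w(x)^{-1/2}\|\mathbf 1\|.\qquad\square$$

## 3. Concave transformations

### 3.1. Description.

The algorithm has two integer parameters, $T$ and $R$. Let
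$$\delta=(8T)^{-1/2},\qquad \beta_j=e^{-R}(1+\delta)^j,\quad j=0,\dots,J,$$
where $J$ is the first index such that $\beta_J\ge R$. The algorithm goes through the stages $j=0,\dots,J$ in this order. Stage $j$ repeats $R$ times a *search* followed by a *descent*, both with $\beta=\beta_j$. The output is the final record.

*Search.* Let $x$ be the record when the search begins, and let $u_0=U(x)$. Divide the levels into the cells $I_0=\{u\le u_0\}$ and
$$I_i=\{u:\ (1+1/R)^{i-1}\le u-u_0<(1+1/R)^i\},\qquad i=1,\dots,R^2 .$$
Any higher level is put in the last cell; none occurs under condition (1) below. Each cell $I_i$ with $i\ge1$ has a counter $b_i$, initially $0$. The current weight is
$$w(u)=\exp\min\{\beta(u_0-u),R\}\ \text{ on }I_0,\qquad w(u)=e^{-b_i}\ \text{ on }I_i,\ i\ge 1 .$$
With $n=1500R^3T$, perform the following *trial* $R^3+1$ times.

- Run $p_w$ from $x$ for $n+1$ steps.
- *Elect* a cell most often visited at the times $1,\dots,n$.
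- If this cell is $I_i$ with $i\ge1$ and $b_i<R$, increase $b_i$ by one.

*Descent.* From the current record, run the classical Metropolis algorithm at inverse temperature $\beta$ for $192T$ steps.

### 3.2. Convergence result.

**Theorem 3.1.** *Assume that*
$$R\ge\max\{30,\ 4\log(TW/\mu_*)\}.\tag{1}$$
*The algorithm makes at most $10^4\,T^{3/2}R^8$ Metropolis steps. Let $a\ge\min U$ be any level such that*
$$T_F(\{U\le a\})\le T$$
*for some concave non-decreasing $F$. Then, from any initial state, the output has energy at most $a$ with probability at least $1-e^{-R/3}$.*

Remarks:

- The algorithm uses neither $F$ nor $a$, and no bound is put on the slopes or the range of $F$. The theorem covers every fixed temperature and every transformation $\alpha u+\beta\log(u+\eta)$ with $\alpha,\beta\ge0$ and $\eta+\min U>0$, extended linearly below $\min U$.
- Each step needs a bounded number of arithmetic operations and one look-up in a table of $R^2+1$ cells. If some concave transformation solves a family of problems in polynomial worst-case mean time, and $\log(W/\mu_*)$ is polynomial, then this algorithm solves it in polynomial time.
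- The two parameters can be removed by doubling, in the spirit of [16]. For $i=1,2,\dots$, run all pairs $(T,R)$ of powers of two whose cost is at most $2^i$. A pair of cost $N$ is completed within $O(N\log^2N)$ steps.
- A bounded real energy can be rounded to multiples of $\epsilon$. If $F$ is $\kappa$-Lipschitz and $\epsilon\le1/(2\kappa T)$, lemma 2.2 shows that this at most doubles $T$. The precision enters (1) only through its logarithm.
- We have not tried to reduce the power of $R$.

### 3.3. Rounding the slopes.

In the rest of the section, $A=\{U\le a\}\neq E$ and the assumptions of the theorem hold. The *slopes* of $F$ are the numbers $F(u+1)-F(u)$.

**Lemma 3.1.** *There is a concave $G$, with all its slopes in $\{\beta_0,\dots,\beta_J\}$, such that $T_G(A)\le48T$.*

*Proof:* First project each slope of $F$ on $[\beta_0,\beta_J]$. This gives a concave function $F_1$. Consider an uphill move. If it crosses a slope that has been lowered, its acceptance probabilities under $F$ and $F_1$ are both at most $e^{-R}$. Otherwise they differ by at most $We^{-R}$. By (1), both bounds are smaller than $1/(2T)$. Lemma 2.2 gives $T_{F_1}(A)\le2T$.

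Now round each slope of $F_1$ up to the nearest $\beta_j$. This gives a concave function $G$. An uphill move accepted with probability $\alpha=e^{-\Delta}$ under $F_1$ is accepted with probability $\alpha'\in[e^{-(1+\delta)\Delta},\alpha]$ under $G$. Thus
$$\frac{(\alpha-\alpha')^2}{\alpha(1-\alpha)}\le\frac{\delta^2\Delta^2}{e^\Delta-1}\le\delta^2 .$$
Consider the first $8T$ proposals together with their acceptance indicators, and let $Z$ be the density of their law under $G$ with respect to their law under $F_1$. Conditioning step by step shows that the second moment of $Z$ is at most $(1+\delta^2)^{8T}\le e$.

Under $F_1$, the event $\{\tau(A)>8T\}$ has probability at most $1/4$. By the Cauchy–Schwarz inequality, its probability under $G$ is at most $\sqrt{e/4}<5/6$. This holds from every initial state, so $T_G(A)\le6\cdot8T$. $\square$

### 3.4. Analysis of one stage.

Let $a_j$ be the number of slopes of $G$ that are at least $\beta_j$, and let $a_{J+1}=0$. Then $W=a_0\ge a_1\ge\dots\ge a_{J+1}$, and $G$ is affine with slope $\beta_j$ on $[a_{j+1},a_j]$. Fix $j$ and put
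$$\beta=\beta_j,\qquad a'=\max\{a,a_{j+1}\}.$$

**Lemma 3.2.** *Suppose that a search of stage $j$ begins with $a'<u_0\le a_j$. With probability at least $7/8$, it visits*
$$B=\{U\le\max(a',\,u_0-R/\beta)\}.$$

*Proof:* Define a weight $v$ by $v=w$ on $I_0$ and $v(u)=e^{G(u_0)-G(u)}$ for $u>u_0$. It is non-increasing and does not depend on the counters. Outside $B$ it is proportional to $e^{-G}$. Moves entering $B$ are downhill, and are accepted under both weights. Since $B\supset A$, we get $T(v,B)\le48T$, and lemma 2.1 gives
$$\lambda(v,B)\ge1/(48T).$$

Call a cell $I_i$ *free* if $i\ge1$, $b_i<R$ and $v\le e^{-b_i-1}$ on $I_i$. Initially $w\ge v$. The election of a free cell preserves this inequality and increases $\sum_ib_i$, which cannot exceed $R^3$. Hence some trial starts with $w\ge v$ and elects a cell which is not free. We bound, conditionally on the past, the probability that a given trial with $w\ge v$ does so and misses $B$. An elected cell receives at least $n/(R^2+1)$ visits. There are two cases.

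*Cells with $b_i=R$.* Their union has $\nu_w$-measure at most $e^{-R}$, whereas $\nu_w(x)\ge\mu_*$. By lemma 2.1 and Markov's inequality, one of them is elected with probability at most $(R^2+1)e^{-R}/\mu_*$.

*Other cells which are not free.* We claim that $v/w\ge e^{-2}$ on each of them. This is clear for $I_0$. Otherwise the cell $I_i$ contains a level $u$ with
$$G(u)-G(u_0)<b_i+1\le R.$$
Any $u'\in I_i$ satisfies $u'-u_0\le(1+1/R)(u-u_0)$. As $G$ is concave and increasing,
$$G(u')-G(u_0)\le(1+1/R)(b_i+1)\le b_i+2 ,$$
which proves the claim. The election of such a cell therefore implies
$$\frac1{48T}\sum_{t=1}^n\frac vw(X_t)\ge\frac{n}{48e^2T(R^2+1)}\ge2R .$$
Since $\nu_w(E)\le e^R$, lemma 2.3 shows that the trial does this and misses $B$ with probability at most $(e^R/\mu_*)^{1/2}e^{-2R}$.

By (1), $1/\mu_*\le e^{R/4}$. Summing over the trials, the search misses $B$ with probability at most
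$$(R^3+1)(R^2+2)e^{-3R/4}\le1/8.\qquad\square$$

**Lemma 3.3.** *Suppose that a descent of stage $j$ starts at a state $x'$ with $a'<U(x')\le a_j-R/\beta$. It visits $\{U\le a'\}$ with probability at least $5/8$.*

*Proof:* Under $G$, the chain started at $x'$ visits $\{U\le a'\}$ within $192T$ steps with probability at least $3/4$. We have $G(a_j)-G(U(x'))\ge R$. By lemma 2.1, the chain visits $\{U>a_j\}$ during these steps with probability at most $192Te^{-R}/\mu_*\le1/8$.

Let $y$ be a state with $a'<U(y)\le a_j$. A move from $y$ to another state of energy at most $a_j$ has the same probability under $G$ and at inverse temperature $\beta$. By concavity, moves above $a_j$ are no more likely at inverse temperature $\beta$ than under $G$, so the holding probability is no smaller. Every path that reaches $\{U\le a'\}$ without going above $a_j$ is thus at least as likely in the descent as under $G$. $\square$

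*Proof of theorem 3.1:* Suppose that stage $j$ begins with a record of energy at most $\max\{a,a_j\}$. This is true for $j=0$. As long as the record has energy larger than $a'$, lemmas 3.2 and 3.3 show that a search and the following descent bring it to $a'$ or below with conditional probability at least $1/2$. The stage therefore ends with a record of energy at most $\max\{a,a_{j+1}\}$, except with probability $2^{-R}$. After stage $J$ this bound is $a$.

For $R\ge30$ we have
$$J+1\le2+\frac{R+\log R}{\log(1+\delta)}\le4R\sqrt T .$$
Since $\sqrt T\le e^{R/8}$, the probability of failure is at most $4Re^{R/8}2^{-R}\le e^{-R/3}$. The number of steps is
$$(J+1)R\big[(R^3+1)(n+1)+192T\big]\le10^4\,T^{3/2}R^8.\qquad\square$$

### 3.5. The case of a bounded range.

**Corollary 3.1.** *Assume that $R\ge\max\{30,4\log(RTW/\mu_*)\}$, and that the transformation $F$ of theorem 3.1 has range at most $R$. Run the algorithm with $T$ replaced by $RT$ and with $\delta=1/R$. It makes $O(R^{10}T)$ steps, and fails with probability at most $e^{-R/3}$.*

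*Proof:* Only lemma 3.1 and the number of stages have to be reconsidered. Round the slopes of $F$ up to the new grid, keeping $G(0)=F(0)$. Then $0\le G-F\le1+We^{-R}\le2$, so that
$$\lambda=\lambda(e^{-G},A)\ge e^{-2}/T.$$
Lemma 2.3 with $v=w=e^{-G}$ bounds the probability of $\{\tau(A)>\lceil R/\lambda\rceil+1\}$ by $(e^{R+2}/\mu_*)^{1/2}e^{-R}\le1/2$. Hence $T_G(A)\le2(e^2RT+2)\le48RT$. There are now at most $2R^2$ stages, and $2R^22^{-R}\le e^{-R/3}$. $\square$

## 4. Monotone transformations of bounded range

Concavity was used to find a small partition of the levels on which $F$ is almost constant. A monotone transformation can jump at any level, and no such partition is available. We work instead with a distribution on the candidates.

Let $R\ge1$ be an integer. Let $\mathcal C$ be the convex cone of non-increasing weights such that $w(0)\le e^Rw(W)$, and let $\mathcal V\subset\mathcal C$ be finite. For two weights $v$ and $w$, put
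$$c_v(w)=\min_u\frac{w(u)}{v(u)},\qquad\rho_{v,w}=\frac{c_v(w)\,v}{w}\le1 .$$
Thus $c_v(w)v$ is the largest multiple of $v$ lying below $w$.

### 4.1. A central weight.

For a probability $\omega$ on $\mathcal V$, define
$$\Gamma(w)=e(R+1)\sum_{v\in\mathcal V}\omega(v)\,c_v(w)\,v,\qquad w_\omega=\sum_{i=0}^{R-1}\Gamma^i(\mathbf 1).$$

**Lemma 4.1.** *The weight $w_\omega$ belongs to $\mathcal C$, and at every level $u$*
$$\sum_{v}\omega(v)\,\rho_{v,w_\omega}(u)\ge\frac1{e(R+1)} .$$

Remark: The bound depends neither on $W$ nor on $|\mathcal V|$. Wherever a run with weight $w_\omega$ spends its time, lemma 2.3 will provide evidence against a fixed proportion of the candidates.

*Proof:* The map $\Gamma$ sends weights into $\mathcal C$. It is continuous, monotone, positively homogeneous and superadditive. Brouwer's theorem, applied to $w\mapsto\Gamma(w)/\Gamma(w)(0)$ on the compact convex set $\{w\in\mathcal C:w(0)=1\}$, gives $w^*$ in this set and $\kappa>0$ such that $\Gamma(w^*)=\kappa w^*$. Equivalently,
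$$e(R+1)\sum_v\omega(v)\rho_{v,w^*}(u)=\kappa\quad\text{for all }u.\tag{2}$$

We show that $\kappa\ge e$. With the convention $1/w^*(-1)=0$, put
$$\sigma(u)=w^*(u)\Big(\frac1{w^*(u)}-\frac1{w^*(u-1)}\Big)\ge0 .$$
The inequality $1-z\le-\log z$ gives
$$\sum_u\sigma(u)\le1+\log\frac{w^*(0)}{w^*(W)}\le R+1 .$$
Given $v\in\mathcal V$, choose $u^*$ such that $c_v(w^*)v(u^*)=w^*(u^*)$. Since $v$ is non-increasing,
$$\sum_u\sigma(u)\rho_{v,w^*}(u)\ge c_v(w^*)v(u^*)\sum_{u\le u^*}\Big(\frac1{w^*(u)}-\frac1{w^*(u-1)}\Big)=1 .$$
Summing (2) against $\sigma$ yields $\kappa\ge e$.

As $e^{-R}\le w^*\le1$, it follows that $\Gamma^R(\mathbf 1)\ge\kappa^Rw^*\ge\mathbf 1$. By superadditivity,
$$\Gamma(w_\omega)\ge\sum_{i=1}^R\Gamma^i(\mathbf 1)\ge w_\omega .$$
Dividing by $e(R+1)w_\omega$ ends the proof. $\square$

### 4.2. Description.

Choose a positive probability $\pi$ on $\mathcal V$, a state $x$, and two positive integers $K$ and $n$. Put $\omega_0=\pi$. For $k=1,\dots,K$:

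- run the Metropolis algorithm with weight $w_k=w_{\omega_{k-1}}$ from $x$ for $n+1$ steps;
- for each $v\in\mathcal V$, compute
$$\ell_k(v)=\frac1n\sum_{t=1}^n\rho_{v,w_k}(X_t)\in[0,1];$$
- put $\omega_k(v)=\omega_{k-1}(v)e^{-\ell_k(v)}/Z_k$, where $Z_k$ is the normalising constant.

### 4.3. Convergence result.

**Theorem 4.1.** *For any $\emptyset\neq A\subsetneq E$ and any $v\in\mathcal V$ such that*
$$K\ge22R\log\frac1{\pi(v)}\qquad\text{and}\qquad n\,\lambda(v,A)\ge22R\Big(R+\log\frac1{\mu(x)}\Big),$$
*the algorithm fails to visit $A$ with probability at most $\exp\big(-Kn\lambda(v,A)/(44R)\big)$.*

**Corollary 4.1.** *Let $T\ge1$ and $H\ge\log(1/\mu(x))$. There is a local algorithm, depending only on $T,R,W,H$, which makes*
$$O\big(T\,R^3(R+H)\log(W+1)\big)$$
*steps from $x$ and has the following property. Suppose that some non-decreasing $F$ of range at most $R$ satisfies $\lambda(e^{-F},A)\ge1/T$, which holds in particular if $T_F(A)\le T$. Then $A$ is visited with probability at least $1-(W+1)^{-10}$.*

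Remarks:

- Running $m$ candidates side by side multiplies the cost by $m$. With a uniform $\pi$, theorem 4.1 replaces this factor by $\log m$ times a polynomial in $R$ and $\log(1/\mu(x))$.
- Computing the $w_k$ takes time polynomial in $|\mathcal V|$, $W$, $R$ and $K$. In the corollary, $|\mathcal V|$ can be of order $W^R$. **Corollary 4.1 therefore bounds the number of proposals and energy evaluations, not the total computing time.** We do not know whether that time can be made polynomial in $T$, $R$, $H$ and $\log W$.
- Simulated tempering is among the competitors. Suppose that it is reversible with respect to $c_i\mu(x)e^{-\beta_iU(x)}$, with $0\le\beta_i\le R/W$, and that each step either changes $i$ or is a Metropolis step at $\beta_i$. Let $v(u)=\sum_ic_ie^{-\beta_iu}$. On functions of $x$ alone, its Dirichlet form is at most $\mathcal E_v$; compare [17]. So $1/\lambda(v,A)$ is at most its worst mean hitting time of $A$, whatever the $\beta_i$ and the $c_i$.

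*Proof of theorem 4.1:* By lemma 4.1, $\sum_v\omega_{k-1}(v)\ell_k(v)\ge1/(e(R+1))$ on every trajectory. Since $e^{-\ell}\le1-\ell/2$ on $[0,1]$ and $2e(R+1)\le11R$, we get $Z_k\le e^{-1/(11R)}$. The inequality $\omega_K(v)\le1$ then gives, still on every trajectory,
$$\sum_{k=1}^K\ell_k(v)\ge\frac K{11R}-\log\frac1{\pi(v)}\ge\frac K{22R}.\tag{3}$$

Let $\lambda=\lambda(v,A)$. Conditionally on the earlier runs, apply lemma 2.3 to the weights $c_v(w_k)v\le w_k$. Since $w_k\in\mathcal C$, we have $\nu_{w_k}(E)/\nu_{w_k}(x)\le e^R/\mu(x)$. Multiplying over $k$,
$$E\Big[\exp\Big(\lambda n\sum_{k=1}^K\ell_k(v)\Big);\ A\text{ is not visited}\Big]\le\Big(\frac{e^R}{\mu(x)}\Big)^{K/2}\le\exp\frac{Kn\lambda}{44R}.$$
Together with (3), this is the result. $\square$

*Proof of corollary 4.1:* Let $\mathcal V$ consist of the weights $e^{-f}$, where $f$ is non-decreasing and integer valued, $f(0)=0$ and $f(W)\le R$. Such an $f$ is described by $R$ thresholds, so $|\mathcal V|\le(W+1)^R$. Take $\pi$ uniform and
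$$K=\lceil22R^2\log(W+1)\rceil,\qquad n=\lceil60R(R+H)T\rceil .$$
For $f=\lfloor F-F(0)\rfloor$, we have $\lambda(e^{-f},A)\ge\lambda(e^{-F},A)/e\ge1/(eT)$. Theorem 4.1 applies, and its exponent is at least $K/2\ge10\log(W+1)$. $\square$

## 5. Lower bounds for local algorithms

We say that a family of landscapes sharing the same $(E,q)$ *requires $N$ steps* if there is a state $x_0$ with the following property. For every local algorithm started at $x_0$, there is a landscape of the family on which it finds a ground state within $N$ steps with probability at most $1/2$. The algorithm may know the family.

**Theorem 5.1.** *There is a constant $C$ such that the following hold for all large $n$ and $m$, with $q$ symmetric and $A=\arg\min U$.*

*(a) There is a family with $|E|\le n^3$ and $W\le n^3$ which requires $n^{3/2}/120$ steps, although each of its landscapes satisfies $T_F(A)\le Cn$ for some linear $F(u)=\beta u$, $\beta\geq 1$.*

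*(b) There is a family with $\log(|E|W)\le Cm^2$ which requires $2^{m-1}$ steps, although each of its landscapes satisfies $T_F(A)\le Cm^2$ for some non-decreasing $F$ of range at most $Cm^62^m$.*

Remarks:

- On the family (a), theorem 3.1 uses $O(n^{3/2}\log^8n)$ steps. The exponent $3/2$ is thus exact, both for the best concave transformation and for the best temperature.
- By (b), the cost in corollary 4.1 must grow with $R$, in the worst case at least like $R$ divided by a power of $\log R$.

### 5.1. Construction.

A *program* of depth $n$ is a directed graph with layers $0,\dots,n$ and a single root in layer $0$. Each vertex of the layers $0,\dots,n-1$, called a *switch*, has two edges to the next layer, labelled $0$ and $1$. Each vertex has at most two incoming edges. The vertices of layer $n$ are the *sinks*. We use two programs: the *counter*, whose sink is the number of labels $1$ read, and the *binary tree*, whose sink is the word read.

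Build a *block* from a program as follows.

- Subdivide each edge labelled $1$ by a new vertex, called a *saddle*.
- Extend each sink by a *corridor*, which is a path of $2n+1$ new vertices. Attach a *pendant* vertex to the middle of each corridor.
- Join the ends of the corridors to a single *exit* by a tree of depth $n$, in which each vertex has one or two predecessors.

Put $k$ blocks in series, the exit of each being the root of the next. Let $x_0$ be the first root. All degrees are at most four, and we put $q(x,y)=1/4$ for neighbours, with the remaining mass on the diagonal.

The vertices other than saddles and pendants are arranged in layers. Give each of them an energy equal to $n$ times the number of layers below it, so that the last exit has energy $0$. A saddle has the energy of its switch plus one.

Finally, choose a set $\Sigma$ of sinks of the program. In every block, a pendant has energy $0$ if its corridor starts from $\Sigma$. Otherwise it has the energy of its neighbour plus $n$. This defines a landscape $\mathcal L(\Sigma)$.

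**Lemma 5.1.** *If $\Sigma_1,\dots,\Sigma_k$ are disjoint, the family $(\mathcal L(\Sigma_i))_{i\le k}$ requires $kn/2$ steps.*

*Proof:* Run the algorithm on $\mathcal L(\emptyset)$ for $N\le kn/2$ steps. The states found form a connected set, with at most $N$ elements besides $x_0$. This set does not contain the last exit. Each pendant in it comes with at least $n$ vertices of its own corridor, so it contains at most $k/2$ pendants.

With the same random choices, the run on $\mathcal L(\Sigma_i)$ coincides with this one until a pendant belonging to $\Sigma_i$ is found. The $k$ probabilities of success therefore add up to at most $k/2$. $\square$

### 5.2. Proof of theorem 5.1.

Consider the *ideal chain* which accepts every downhill proposal, refuses every proposal raising the energy by $n$ or more, and accepts the move from a switch to its saddle with a probability $\alpha$ that may depend on the switch. It passes a switch in mean time $O(1)$, and does so through the label $1$ with probability $\alpha/(2+\alpha)$, independently of the earlier labels. From any vertex it reaches the exit of the current block, or a ground state, in mean time $O(n)$.

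Suppose that, from the root of a block, it reaches a sink of $\Sigma$ with probability at least $9/10$. In the middle of the corridor it then enters the pendant with probability $1/2$. Each new block thus leads to a ground state with probability at least $9/20$, and the worst mean hitting time of $A$ is $O(n)$. By lemma 2.2, the same is true of any chain whose acceptance probabilities are within $e^{-n}$ of the ideal ones.

(a) Take the counter and $k=\lceil\sqrt n/60\rceil$. For $i\le k$, let
$$p_i=\frac1{20}+\frac{3(i-1)}{\sqrt n}\le\frac1{10},\qquad\Sigma_i=\{c:\ |c-np_i|\le\sqrt n\}.$$
These sets are disjoint, and both $|E|$ and $W$ are $O(n^{5/2})$.

Choose $\beta\ge1$ such that $1/(1+2e^\beta)=p_i$. The Metropolis chain at inverse temperature $\beta$ is within $e^{-n}$ of the ideal chain with $\alpha=e^{-\beta}$. For the latter, the sink is binomial with parameters $(n,p_i)$. By Chebyshev's inequality, it belongs to $\Sigma_i$ with probability at least $9/10$. Lemma 5.1 concludes.

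(b) Take the binary tree with $n=m^2$, and $k=2^m$. Divide the layers of switches into $m$ groups of $m$ consecutive layers. For $s\in\{0,1\}^m$, let $\Sigma_s$ be the set of words whose $j$th group contains a $1$ exactly when $s_j=1$. These sets are disjoint.

Let $F(u+1)-F(u)=0$ when $u$ is the energy of a switch in a group $j$ with $s_j=1$, and let $F(u+1)-F(u)=n$ otherwise. The range of $F$ is at most $nW=O(m^62^m)$. The corresponding chain is within $e^{-n}$ of the ideal chain with $\alpha=s_j$ in group $j$. The latter misses $\Sigma_s$ with probability at most $m(2/3)^m\le1/10$. Lemma 5.1 concludes again. $\square$

## 6. Comparison with simulated annealing

Given a *schedule* $0\le\beta_1\le\dots\le\beta_N$, simulated annealing makes its $t$th step with the weight $e^{-\beta_tu}$. A concave transformation also cools the system, as a function of the energy. One might therefore expect an analogue of theorem 3.1 for schedules. There is none.

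### 6.1. The best schedule cannot be matched.

**Theorem 6.1.** *For all large $m$, there is a family with $\log(W/\mu_*)=O(m\log m)$ which requires $2^{m-1}$ steps and has the following property. For each of its landscapes, some schedule of length $(m+1)m^6$ visits the ground state with probability $1-O(1/m)$ from every initial state.*

**Corollary 6.1.** *For large $m$, one of these landscapes satisfies $T_F(\arg\min U)\ge2^{m/2}$ for every concave non-decreasing $F$.*

*Proof of theorem 6.1:* Let $\eta=m^{-2}$ and $\epsilon_j=m^{2(m-j)}$. The states are the binary words $s$ of length $|s|\le m$, and a saddle $s^\sharp$ for each word with $|s|<m$. They form a tree rooted at the empty word $x_0$. The children of $s$ are $s0$ and $s^\sharp$, and the only child of $s^\sharp$ is $s1$.

Every vertex other than the root proposes its parent with probability $1/2$. Moreover
$$q(s,s0)=\eta^2,\qquad q(s,s^\sharp)=\eta,\qquad q(s^\sharp,s1)=1/2,$$
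and the remaining mass is on the diagonal. This matrix is reversible, with
$$\mu(s0)=2\eta^2\mu(s),\qquad\mu(s^\sharp)=\mu(s1)=2\eta\,\mu(s).$$
For $|s|=j-1$, let
$$U(s^\sharp)=U(s)+\epsilon_j,\qquad U(s0)=U(s1)=U(s)-m\epsilon_j ,$$
the leaves having energy $1$. We can take $W=m^{2m}$.

The family is obtained by lowering to $0$ the energy of one leaf $\sigma$. Before this change, an algorithm finds at most $N$ of the $2^m$ leaves in $N$ steps. The argument of lemma 5.1 shows that the family requires $2^{m-1}$ steps.

The schedule for $\sigma$ has stages $j=0,\dots,m$, each of length $m^6$. Its inverse temperature is $0$ in stage $0$. In stage $j\ge1$ it is $1/\epsilon_j$ if $\sigma_j=1$, and $m/\epsilon_j$ if $\sigma_j=0$. This sequence is increasing. Lowering $U(\sigma)$ has no effect before $\sigma$ is hit, so we may argue with $U(\sigma)=1$. We show that stage $j$ ends at the prefix $\sigma^j$ of length $j$, up to an additional error $O(\eta)$ per stage.

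Let $\beta$ be the inverse temperature of stage $j$ and let $\nu=\mu e^{-\beta U}$. For $i>j$ we have $\beta m\epsilon_i\le1$. Hence, for $j\le|s|<m$,
$$\nu(s0)+\nu(s^\sharp)+\nu(s1)\le10\eta\,\nu(s),$$
and the strict descendants of any word $s$ with $|s|\ge j$ have total measure at most $20\eta\,\nu(s)$. By lemma 2.1 and the strong Markov property:

(∗) given that $\sigma^j$ is hit during stage $j$, the stage ends at a strict descendant of $\sigma^j$ with probability at most $20\eta$.

In stage $0$, the mean time to go from a vertex $y$ to its parent is twice the $\mu$-measure of the subtree of $y$, divided by $\mu(y)$. This is at most $5$. The root is thus hit in mean time at most $10m$. By Markov's inequality and (∗), the stage ends at the root with probability $1-O(\eta)$.

Suppose that stage $j\ge1$ starts at $s=\sigma^{j-1}$. A move from a word of length $j-1$ or $j$ to its parent raises the energy by at least $m\epsilon_j$. The probability that such a move is accepted during the stage is at most $m^6e^{-m}$.

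If these moves are suppressed, $\{s0,s1\}$ is hit in mean time at most $2\eta^{-2}$, hence during the stage with probability at least $1-2\eta$. The state hit is $s1$ with probability
$$\frac{\eta\alpha/2}{\eta\alpha/2+\eta^2},\qquad\text{where }\alpha=e^{-1}\text{ if }\sigma_j=1,\quad\alpha=e^{-m}\text{ if }\sigma_j=0 .$$
It is therefore $\sigma^j$ with probability $1-O(\eta)$. By (∗), the stage ends at $\sigma^j$ with probability $1-O(\eta)$. The total error is $O(m\eta)=O(1/m)$. $\square$

*Proof of corollary 6.1:* Otherwise theorem 3.1, with $T=\lceil2^{m/2}\rceil$ and $R=O(m\log m)$, would give a local algorithm that succeeds on the whole family with probability larger than $1/2$, in $O(2^{3m/4}R^8)$ steps. For large $m$ this is less than $2^{m-1}$. $\square$

### 6.2. Schedules do not dominate transformations.

An elementary example gives the opposite separation. On it, the algorithm of section 3 takes polynomial time while every schedule takes exponential time.

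**Proposition 6.1.** *For each $m\ge1$, there is a landscape with $\log(W/\mu_*)=O(m)$ such that:*

- *$T_F(\arg\min U)=O(m^2)$ for some concave non-decreasing $F$;*
- *from a certain initial state, every schedule of length $N$ visits the ground state with probability at most $(2N+1)e^{-m/2}$.*

*Proof:* Let $E=\{0,\dots,2m+2\}$ and
$$U(x)=1+|x-m|\ \text{ for }x\le2m,\qquad U(2m+1)=2m+1,\qquad U(2m+2)=0 .$$
Let $F(u)=\min\{u,m+1\}$. Take $\mu(x)$ proportional to $e^{F(U(x))}$ for $x\le2m+1$, and $\mu(2m+2)=\mu(2m+1)$. For neighbouring integers, put $q(x,y)=\frac12\min\{1,\mu(y)/\mu(x)\}$.

Until it hits $2m+2$, the chain with weight $e^{-F}$ is a symmetric nearest-neighbour walk whose jump probabilities are at least $1/(2e)$. This proves the first claim.

Start annealing at $0$. While $\beta_t\le1/2$ and $0<X_{t-1}<m$, it moves right with probability $1/(2e)$ and left with probability at least $e^{-1/2}/2$. Hence $e^{X_t/2}-t$ is a supermartingale until the chain hits $m$ or $\beta_t$ exceeds $1/2$. The first of these events precedes the second, within $N$ steps, with probability at most $(N+1)e^{-m/2}$. Once $\beta_t>1/2$, each step goes from $2m$ to $2m+1$ with probability at most $e^{-m/2}$. Adding the two bounds proves the second claim. $\square$
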